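# A short proof of convergence for the interior proximal point method with φ-divergence for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main theorem of Oliveira, Santos, Silva and Brito on the interior proximal point method with φ-divergence. The feasible set is a polyhedron with nonempty interior whose constraint matrix has full column rank. The bifunction is pseudomonotone, upper semicontinuous in its first argument and convex in its second. If the problem has a solution and the regularization parameters are positive and bounded, then interior iterates exist and converge to a solution. One inequality gives both the truncation needed for existence and the convergence, and the only non-elementary tool is Brouwer's fixed point theorem. The undermonotonicity hypothesis of the original theorem is used only to make the iterates unique.

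**Keywords** Equilibrium problem · interior proximal point method · φ-divergence · pseudomonotonicity.

## 1 Introduction

Given a closed convex set $C\subset\mathbb R^n$ and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem is

$$EP(f,C):\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\forall y\in C. \tag{1}$$

We write $S(f,C)$ for its solution set. Convex minimization, variational inequalities and Nash equilibria all fit this format [3].

Proximal methods for (1) were studied with a Euclidean regularization in [10, 12, 15] and with Bregman distances in [5, 14]. For polyhedral $C$, the φ-divergence $D_\varphi$ of Auslender, Teboulle and Ben-Tiba [1] was used in an extragradient method in [16], and in a proximal point method by Oliveira, Santos, Silva and Brito [17]. The main result of [17] is its Theorem 4, together with the assertion that the iterates are well defined. It gives convergence for solvable problems that are both pseudomonotone and $\theta$-undermonotone, with parameters $\theta<\lambda_k\le\bar\lambda$. The hypotheses are listed in Section 2.

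Most of the work in [17] concerns the existence of the iterates. The regularized bifunction is shown to be strongly monotone, a subgradient estimate shows that it is coercive, and an existence theorem for unbounded sets [9, Theorem 4.3] is then applied. The properties of $D_\varphi$ and a lemma on Fejér convergence are quoted. Moreover, the regularized bifunction is defined only when its first argument lies in $\operatorname{int}C$, whereas the existence theorem concerns closed sets. A further argument is therefore needed to obtain an interior iterate. The analyses in [2, 18] follow the same scheme for monotone bifunctions, and avoid the boundary by placing the feasible set in the interior of the domain of the distance.

The proof below is more direct. We solve the subproblem on a compact subset of $\operatorname{int}C$, cut out by shifted facets and by a ball, and then test the solution at two points. Testing at the previous iterate shows that the shifted facets are inactive. Testing at a solution of (1) gives the Fejér inequality, which shows that the ball is inactive. That same inequality then yields convergence. Existence thus requires no monotonicity of the regularized bifunction, no subgradients and no existence theory on unbounded sets.

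The ingredients have known sources. Lemma 2(i) and its coordinatewise proof go back to [1]. Lemma 1 is Fan's inequality [7], proved by the usual partition of unity argument (cf. [4]). Truncation by an inactive ball is classical [11, Chapter I], and the final Fejér argument is the standard one, also used in [17]. The idea of using a solution of a pseudomonotone problem to control nonmonotone regularized problems is recalled from [6, 8], for Euclidean regularization, and from [13], for Bregman regularization of variational inequalities; see also [14]. We have not compared our argument with those four papers in detail, and claim no priority for that idea. Our contribution is to combine these ingredients into a short, complete proof of the theorem of [17], interiority included.

Section 2 contains the two lemmas and the solvability of the subproblem. Section 3 proves convergence.

## 2 Preliminaries

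We use Brouwer's theorem in the following form: a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.

**Lemma 1** (Fan) *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $g:K\times K\to\mathbb R$ vanish on the diagonal, be upper semicontinuous in its first argument and be convex in its second. Then some $x\in K$ satisfies $g(x,y)\ge0$ for all $y\in K$.*

*Proof* Otherwise the relatively open sets $U_y=\{x\in K: g(x,y)<0\}$ cover $K$. Take a finite subcover $U_{y_1},\dots,U_{y_q}$, and let $w_j(x)$ be the numbers $\operatorname{dist}(x,K\setminus U_{y_j})$, normalized to have sum one. The continuous map $x\mapsto\sum_jw_j(x)y_j$ has a fixed point $x\in K$. Since $w_j(x)>0$ only if $g(x,y_j)<0$, convexity gives $0=g(x,x)\le\sum_jw_j(x)g(x,y_j)<0$, a contradiction. ∎

From now on, as in [17],
$$C=\{x\in\mathbb R^n: l(x)\ge0\},\qquad l(x)=b-Ax,$$
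where $A$ is an $m\times n$ matrix of rank $n$ and $\operatorname{int}C=\{x: l_i(x)>0\ \forall i\}\neq\emptyset$. Thus $\|x\|_A=\|Ax\|$ is a norm.

Fix $\nu>\mu>0$ and a convex, twice continuously differentiable function $h$ on $(0,\infty)$ with
$$1-\frac1t\le h'(t)\le t-1\quad\forall t>0,\qquad\qquad \lim_{t\to0^+}h'(t)=-\infty. \tag{2}$$
Every kernel admitted in [17] has these properties. For $t>0$ and $x,p\in\operatorname{int}C$, set
$$\varphi(t)=\mu h(t)+\frac\nu2(t-1)^2,\qquad D_\varphi(x,p)=\sum_{i=1}^m l_i(p)^2\,\varphi\!\left(\frac{l_i(x)}{l_i(p)}\right).$$
Let $\nabla_1$ denote the gradient in the first argument. Since $l$ is affine, for $y\in C$ we have
$$\langle\nabla_1D_\varphi(x,p),x-y\rangle=\sum_{i=1}^m l_i(p)^2\,\varphi'(t_i)(t_i-s_i),\qquad t_i=\frac{l_i(x)}{l_i(p)},\quad s_i=\frac{l_i(y)}{l_i(p)}. \tag{3}$$
Put $\alpha=(\nu+\mu)/2$ and $\beta=(\nu-\mu)/2$. Both are positive.

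**Lemma 2** *Let $p\in\operatorname{int}C$.*

*(i) For all $x\in\operatorname{int}C$ and $y\in C$,*
$$\langle\nabla_1D_\varphi(x,p),x-y\rangle\ge\alpha\big(\|x-y\|_A^2-\|p-y\|_A^2\big)+\beta\|x-p\|_A^2 .$$

*(ii) For each $M\in\mathbb R$ there is $\varepsilon\in(0,1)$ such that $\langle\nabla_1D_\varphi(x,p),x-p\rangle>M$ whenever $x\in\operatorname{int}C$ and $l_i(x)\le\varepsilon l_i(p)$ for some $i$.*

*Proof* (i) For $t>0$ and $s\ge0$, (2) gives $th'(t)\ge t-1$ and $sh'(t)\le s(t-1)$. Hence
$$\begin{aligned}\varphi'(t)(t-s)&\ge\mu(t-1)(1-s)+\nu(t-1)(t-s)\\&=\alpha\big[(t-s)^2-(1-s)^2\big]+\beta(t-1)^2 .\end{aligned}$$
Substituting this into (3) proves (i).

(ii) Take $y=p$ in (3), so that every $s_i$ equals $1$. By (2), the function $\varphi'(t)(t-1)$ is nonnegative and tends to $+\infty$ as $t\to0^+$. So all terms of the sum are nonnegative, and the $i$-th exceeds $M$ once $t_i$ is small enough. ∎

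For $p\in\operatorname{int}C$ and $\lambda>0$, the regularized bifunction is
$$\bar f(x,y)=f(x,y)+\lambda\langle\nabla_1D_\varphi(x,p),y-x\rangle,\qquad x\in\operatorname{int}C,\ y\in C.$$
Lemma 2(i) gives the inequality on which both existence and convergence rest:
$$\bar f(x,y)\ge0\ \Longrightarrow\ f(x,y)\ge\lambda\Big[\alpha\big(\|x-y\|_A^2-\|p-y\|_A^2\big)+\beta\|x-p\|_A^2\Big]. \tag{4}$$

The assumptions on $f$ are numbered as in [17].

- **A1** For each $y\in C$, the function $f(\cdot,y)$ is upper semicontinuous on $C$.
- **A2** For each $x\in C$, the function $f(x,\cdot)$ is convex on $C$.
- **A3** (Pseudomonotonicity) For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **A4** ($\theta$-undermonotonicity) For some $\theta\ge0$ and all $x,y,p\in\operatorname{int}C$,
$$f(x,y)+f(y,x)\le\theta\langle\nabla_1D_\varphi(x,p)-\nabla_1D_\varphi(y,p),x-y\rangle .$$

In [17] it is also assumed that $f(x,\cdot)$ is lower semicontinuous and that $C$ is unbounded. We use neither assumption.

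**Theorem 1** *Let A1–A3 hold and let $S(f,C)\ne\emptyset$. For every $p\in\operatorname{int}C$ and $\lambda>0$ there is $x\in\operatorname{int}C$ such that $\bar f(x,y)\ge0$ for all $y\in C$. If also A4 holds and $\lambda>\theta$, this $x$ is unique.*

*Proof* Fix $x^*\in S(f,C)$. The set
$$B=\{z\in C:\|z-x^*\|_A\le\|p-x^*\|_A+1\}$$
is compact and convex, and contains $p$ and $x^*$. By A1 there is $M$ with $f(\cdot,p)\le\lambda M$ on $B$. Take the corresponding $\varepsilon$ from Lemma 2(ii), and let
$$K=\{z\in B: l_i(z)\ge\varepsilon l_i(p)\ \ \forall i\}.$$
This set is compact and convex, and $p\in K\subset\operatorname{int}C$. By A1, A2 and the continuity of $\nabla_1D_\varphi(\cdot,p)$ on $K$, Lemma 1 provides $x\in K$ with $\bar f(x,\cdot)\ge0$ on $K$. As $\bar f(x,x)=0$, the point $x$ minimizes the convex function $\bar f(x,\cdot)$ on $K$. We now use twice the fact that a local minimizer of a convex function on a convex set is a global one.

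*Test at $p$.* The inequality $\bar f(x,p)\ge0$ gives $\langle\nabla_1D_\varphi(x,p),x-p\rangle\le M$. By the choice of $\varepsilon$, we have $l_i(x)>\varepsilon l_i(p)$ for all $i$. So $K$ and $B$ coincide near $x$, and therefore $\bar f(x,\cdot)\ge0$ on $B$.

*Test at $x^*$.* In particular $\bar f(x,x^*)\ge0$, while $f(x,x^*)\le0$ by A3. By (4), $\|x-x^*\|_A\le\|p-x^*\|_A$. So $B$ and $C$ coincide near $x$, and therefore $\bar f(x,\cdot)\ge0$ on $C$. This proves existence.

For uniqueness, note that $h'$ is nondecreasing. Hence (3) gives, for $x,y\in\operatorname{int}C$,
$$\begin{aligned}Q(x,y)&:=\langle\nabla_1D_\varphi(x,p)-\nabla_1D_\varphi(y,p),x-y\rangle\\&=\sum_i l_i(p)^2\big(\varphi'(t_i)-\varphi'(s_i)\big)(t_i-s_i)\ \ge\ \nu\|x-y\|_A^2 .\end{aligned} \tag{5}$$
If $x$ and $y$ are both solutions, A4 yields $0\le\bar f(x,y)+\bar f(y,x)\le(\theta-\lambda)Q(x,y)$. For $\lambda>\theta$ this forces $x=y$. ∎

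## 3 The algorithm and its convergence analysis

Given positive parameters $\lambda_k$, the method of [17] runs as follows.

**Algorithm 1**

1. Choose $x^0\in\operatorname{int}C$ and set $k=0$.
2. Find $x^{k+1}\in\operatorname{int}C$ with
$$f(x^{k+1},y)+\lambda_k\langle\nabla_1D_\varphi(x^{k+1},x^k),y-x^{k+1}\rangle\ge0\quad\forall y\in C.$$
3. Stop if $x^{k+1}=x^k$. Otherwise increase $k$ by one and return to step 2.

**Theorem 2** *Let A1–A3 hold, let $S(f,C)\neq\emptyset$, and let $0<\lambda_k\le\bar\lambda$ for all $k$. Then step 2 can always be carried out. For every choice of the iterates, the algorithm either stops at a point of $S(f,C)$ or generates a sequence converging to a point of $S(f,C)$. If also A4 holds and $\lambda_k>\theta$ for all $k$, the iterates are uniquely determined by $x^0$ and $\{\lambda_k\}$.*

*Proof* Existence and uniqueness of the iterates follow from Theorem 1 with $p=x^k$ and $\lambda=\lambda_k$. By (4), for all $y\in C$,
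$$f(x^{k+1},y)\ge\lambda_k\Big[\alpha\big(\|x^{k+1}-y\|_A^2-\|x^k-y\|_A^2\big)+\beta\|x^{k+1}-x^k\|_A^2\Big]. \tag{6}$$
If $x^{k+1}=x^k$, the right side vanishes and $x^{k+1}\in S(f,C)$. Suppose then that the algorithm does not stop.

For $y\in S(f,C)$, the left side of (6) is nonpositive by A3, so
$$\beta\|x^{k+1}-x^k\|_A^2\le\alpha\big(\|x^k-y\|_A^2-\|x^{k+1}-y\|_A^2\big). \tag{7}$$
Thus $\|x^k-y\|_A$ is nonincreasing, and hence convergent. Since $S(f,C)\ne\emptyset$, it follows that $\{x^k\}$ is bounded and that $x^{k+1}-x^k\to0$.

Choose a subsequence $x^{k_j}\to\bar x\in C$. Then $x^{k_j+1}\to\bar x$ as well. For any $y\in C$, the right side of (6) tends to zero along $k_j$, because $\{\lambda_k\}$ is bounded. By A1,
$$f(\bar x,y)\ge\limsup_{j\to\infty}f(x^{k_j+1},y)\ge0 .$$
So $\bar x\in S(f,C)$, and (7) applies with $y=\bar x$. The sequence $\|x^k-\bar x\|_A$ is therefore nonincreasing. It has a subsequence tending to zero, so $x^k\to\bar x$. ∎

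Theorem 2 contains [17, Theorem 4], including the assertion that the sequence is well defined. The following two remarks are not needed for its proof.

*Remark 1* The hypotheses for convergence in Theorem 2 are strictly weaker than those of [17]. Take $C=[0,\infty)$, $l(x)=x$ and $f(x,y)=T(x)(y-x)$, where $T(x)=2+\sin(x^2)$. Since $T$ is continuous and positive, A1–A3 hold and $S(f,C)=\{0\}$. Suppose A4 held. Setting $y=p$, dividing by $(x-p)^2$ and letting $x\to p$ would give $-2p\cos(p^2)\le\theta\varphi''(1)$ for all $p>0$, which is impossible.

*Remark 2* The auxiliary statement [17, Theorem 2] asserts unique solvability of the subproblem under A1, A2, A4 and $\lambda>\theta$, without A3 or $S(f,C)\neq\emptyset$. The same construction proves it. The convex function $f(p,\cdot)$ has a subgradient at the interior point $p$, so $-f(p,x)\le c\|x-p\|_A$ on $C$ for some $c\ge0$. Also $\nabla_1D_\varphi(p,p)=0$, because $\varphi'(1)=0$. For $x\in\operatorname{int}C$, A4 and (5) then give
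$$\bar f(x,p)\le-f(p,x)-(\lambda-\theta)Q(x,p)\le c\|x-p\|_A-(\lambda-\theta)\nu\|x-p\|_A^2 .$$
Hence $\bar f(x,p)\ge0$ implies $\|x-p\|_A\le R:=c/((\lambda-\theta)\nu)$. Now repeat the proof of Theorem 1 with $B=\{z\in C:\|z-p\|_A\le R+1\}$. The test at $p$ alone shows that $K$ and $C$ coincide near $x$, and the uniqueness argument is unchanged.

## 4 Conclusions

The convergence theorem of [17] follows from Brouwer's theorem and two elementary estimates for $\varphi'$. One estimate keeps the solution of a truncated subproblem away from the boundary of the polyhedron. The other removes the truncating ball and gives Fejér monotonicity. Under A1–A3, for a solvable problem, any bounded sequence of positive parameters gives convergence. Undermonotonicity and the bound $\lambda_k>\theta$ serve only to make each step unique.
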